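# Assigning levels to symmetry sectors in a compound random matrix spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic spectrum with an unresolved discrete symmetry is commonly modeled by superposing independent random matrix blocks. We ask whether such a spectrum reveals which level belongs to which block when the block sizes are known. The benchmark is the blind guess that puts every level in the largest block. For GOE blocks with a common variance, and for COE blocks, we prove that every level of every observed spectrum is most likely to belong to the largest block. For circular ensembles with Dyson index $\beta>1$, including the CUE and CSE, and blocks holding unequal macroscopic fractions of the levels, an explicit rule beats the blind guess in the large-size limit. For two equal blocks from any one of the classical Gaussian or circular ensembles, an optimal rule is to alternate between the blocks, whatever the level positions. For any fixed number of circular blocks of exactly equal size and any $\beta>0$, no rule is asymptotically better than chance, even up to a renaming of the blocks.

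## I. Introduction

Random matrix theory describes the spectrum of a chaotic quantum system one symmetry sector at a time [1]. When a symmetry is unknown or too costly to resolve, one observes instead a compound spectrum, in which the levels of several sectors are interlaced and carry no labels.

Much can be learned from such a spectrum. Rosenzweig and Porter obtained its spacing distribution for independent blocks [2]. Giraud, Macé, Vernier and Alet obtained its gap ratio distribution, and used it to diagnose the number and sizes of sectors in many-body models [3]. Higher-order ratios have also been used to count sectors [4,5], and spectral decimation to estimate their typical dimension [6]. These methods characterize the block structure as a whole.

Can the spectrum also tell us to which sector a given level belongs? For the anyonic chain of Ref. [3], the gap ratios indicate the sizes of two topological sectors, but sorting the levels required diagonalizing a second, larger representation of the model. A similar task arises when neutron resonances are sorted by spin, and machine-learning classifiers have been built for it [7]. One might expect the rigidity of each sequence to allow at least a partial sorting. To our knowledge, the best performance attainable from level positions alone has not been studied.

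In this work we show that the answer depends on both the symmetry class and the block sizes. For GOE blocks with a common variance and for COE blocks, the spectrum never overturns the ranking of the blocks by size. For circular blocks with $\beta>1$ and unequal macroscopic fractions, it does so for a positive fraction of the levels. Circular blocks of exactly equal size cannot be sorted in the large-size limit at any fixed $\beta$, however rigid their spectra are.

Section II defines the problem and states the results, which are proved in Sec. III. Section IV applies them to the random matrix descriptions of the models in Ref. [3]. Section V discusses earlier work and the cases left open.

## II. The setting

### A. Random matrix ensembles

A block of size $n$ consists of $n$ levels, on the real line or on the unit circle, with joint density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\prod_i w(x_i).\tag{1}$$

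On the line with Gaussian $w$, the values $\beta=1,2,4$ give the GOE, GUE and GSE. On the circle with $w=1$ they give the COE, CUE and CSE, and we call the block *circular* for any $\beta>0$. Kramers doublets are counted once.

Throughout, we take a fixed number $m\ge2$ of independent blocks with the same $\beta$ and the same $w$. Their sizes $N_1\ge\dots\ge N_m$ are known. We write $N=\sum_aN_a$ and $\mu_a=N_a/N$.

### B. Compound spectrum: the assignment problem

Let $X=(x_1,\dots,x_N)$ be the compound spectrum, listed in increasing order on the line or by increasing angle on the circle. Let $\sigma_j$ be the block containing $x_j$, and let $S_a=\{j:\sigma_j=a\}$. The factors $w$ cancel in Bayes' formula, so that

$$\mathbb P(S_1,\dots,S_m\mid X)\propto\prod_a\Delta(S_a)^\beta,\qquad \Delta(S)=\prod_{\substack{i<j\\ i,j\in S}}|x_i-x_j|,\tag{2}$$

on partitions with $|S_a|=N_a$. We write $\langle\cdot\rangle$ for averages under (2), and $\mathbb E$ for averages that also include $X$.

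A *rule* is a measurable map from $X$ to guessed labels $\hat\sigma_j\in\{1,\dots,m\}$. Since blocks of equal size are interchangeable, we allow a rule to be wrong about the names of the blocks. The best possible score is then

$$q=\sup_{\hat\sigma}\ \mathbb E\max_{g}\frac1N\#\{j:g(\hat\sigma_j)=\sigma_j\},\tag{3}$$

where $g$ runs over the permutations of $\{1,\dots,m\}$. The *blind guess* $\hat\sigma_j\equiv1$ shows that $q\ge\mu_1$.

### C. Summary of our results

**Theorem 1 (orthogonal class).** *Let $\beta=1$, on the line or the circle, with any common $w$. For every $X$ with distinct levels and every $j$,*

$$\mathbb P(\sigma_j=1\mid X)\ge\mathbb P(\sigma_j=2\mid X)\ge\dots\ge\mathbb P(\sigma_j=m\mid X).\tag{4}$$

*Hence, without renaming, no rule labels more than $N_1$ levels correctly on average. With renaming, $q\le\mu_1+\frac{m-1}{2}\sqrt{m/N}$.*

**Theorem 2 (two equal blocks).** *Let $m=2$, $N_1=N_2=n$, and let $\beta$ be a positive integer, on the line or the circle, with any common $w$. The supremum in (3) is attained by putting the odd-numbered levels in one block and the even-numbered levels in the other. For $\beta=1$,*

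$$q=\frac12+2^{-n}\binom{n-1}{\lfloor n/2\rfloor}=\frac12+\frac{1+o(1)}{\sqrt{\pi N}}.\tag{5}$$

**Theorem 3 (equal circular blocks).** *For $m$ circular blocks of exactly equal size and any fixed $\beta>0$, we have $q\to1/m$ as $N\to\infty$. For $\beta=2$, $q-1/m=O(\sqrt{\ln N/N})$.*

**Theorem 4 (unequal circular blocks).** *Consider circular blocks with $\beta>1$. Suppose that $\mu_a\to\bar\mu_a>0$ as $N\to\infty$, with $\bar\mu_1>\bar\mu_m$.*

*(a) We have $\liminf q>\bar\mu_1$.*

*(b) If $m=2$, then $\liminf q\ge1-C\beta^{-1/3}$, where $C$ depends only on $\bar\mu_1$.*

*Both bounds are achieved by explicit local rules, without renaming.*

Table I collects the large-size behavior.

| | $\beta=1$ (COE) | $\beta>1$ (including CUE, CSE) |
|---|---|---|
| Exactly equal sizes | $q-\mu_1\to0$ | $q-\mu_1\to0$ |
| Unequal positive limiting fractions | $q-\mu_1\to0$ | $\liminf\,(q-\mu_1)>0$ |

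*Table I. Advantage of the best rule over the blind guess for circular blocks.*

## III. Analytical results

### A. Three levels, and reduction to two blocks

The role of $\beta=1$ is already visible for $N_1=2$ and $N_2=1$ on the line. If $r$ is the ratio of the two gaps, Eq. (2) gives

$$\mathbb P(\text{middle level in the small block}\mid X)=\frac{(1+r)^\beta}{1+r^\beta+(1+r)^\beta}.$$

This equals $1/2$ at $\beta=1$ and exceeds $1/2$ for every $\beta>1$.

For two blocks of arbitrary sizes, we set $\epsilon_j=+1$ on the first block and $\epsilon_j=-1$ on the second. Our upper bounds for general $m$ reduce to this case as follows.

Let $\mathcal F_{ab}$ be the information consisting of the compound spectrum of blocks $a$ and $b$, together with the separate spectra of all the other blocks. It determines $X$. By independence, the labels in $S_a\cup S_b$ given $\mathcal F_{ab}$ follow the two-block version of (2).

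For a given rule, put $G_c=\{j:\hat\sigma_j=c\}$ and $D_{ca}=|G_c\cap S_a|-|G_c\cap S_1|$. For every permutation $g$, the number of correct labels satisfies

$$\sum_c|G_c\cap S_{g(c)}|\le N_1+\sum_{c=1}^m\sum_{a=2}^m(D_{ca})_+ ,\tag{6}$$

where $(\cdot)_+$ is the positive part. Given $\mathcal F_{1a}$, the variable $-D_{ca}$ is the sum of the two-block signs $\epsilon_j$ over a fixed set of at most $|G_c|$ levels.

### B. Orthogonal case

Consider first two blocks with $N$ levels in all. For $0\le n\le N$, let $P_n$ be the law on $n$-element sets with $P_n(S)\propto\Delta(S)\Delta(S^c)$. At $\beta=1$ this is the conditional law of a block of size $n$.

Put $u_j=\prod_{k\ne j}|x_j-x_k|^{-1}$. The product $\prod_{j\in S}u_j^{-1}$ contains each distance within $S$ twice, and each distance between $S$ and $S^c$ once. Therefore

$$\Delta(S)\Delta(S^c)=\Delta(\{1,\dots,N\})\,\Delta(S)^2\prod_{j\in S}u_j .$$

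Up to a constant, this is the squared modulus of the minor on rows $S$ of the $N\times n$ matrix $(\sqrt{u_j}\,x_j^k)$, $0\le k<n$. By the Cauchy–Binet formula, $P_n$ is determinantal, and its kernel $K_n$ is the orthogonal projection onto the column space of that matrix [8]. In particular,

$$P_n(j\in S)=K_n(j,j),\qquad \operatorname{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})=-|K_n(i,j)|^2\quad(i\ne j).\tag{7}$$

The column spaces increase with $n$, so $K_n(j,j)$ is nondecreasing in $n$. Taking complements maps $P_n$ to $P_{N-n}$. For $n\le N/2$ we thus have

$$K_n(j,j)\le K_{N-n}(j,j)=1-K_n(j,j).$$

Every level therefore belongs to the smaller block with probability at most $1/2$.

For general $m$ and $a<b$, apply this conditionally on $\mathcal F_{ab}$ and then average given $X$. This proves (4). Summing over $j$ gives

$$\sum_j\mathbb P(\sigma_j=\hat\sigma_j\mid X)\le\sum_j\mathbb P(\sigma_j=1\mid X)=N_1 .$$

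Finally, given $\mathcal F_{1a}$, the variable $D_{ca}$ has nonpositive mean, and by (7) its variance is at most $|G_c|$. The conditional mean of $(D_{ca})_+$ is then at most $\frac12\sqrt{|G_c|}$. Inserting this in (6) and using $\sum_c\sqrt{|G_c|}\le\sqrt{mN}$ completes the proof of Theorem 1. ∎

The probabilities in (4) do depend on $X$, and for two blocks Eq. (7) computes them by a single orthogonalization. It is their order that the spectrum cannot change.

### C. Two equal blocks

Let $N=2n$ and $S=\{j:\epsilon_j=+1\}$. Define $W(\epsilon)=\Delta(S)\Delta(S^c)$ if $|S|=n$, and $W(\epsilon)=0$ otherwise.

A *link pattern* $\pi$ on an ordered set is a perfect matching by noncrossing arcs. Let $\chi_\pi(\epsilon)$ equal $1$ if the two ends of every arc carry opposite signs, and $0$ otherwise.

**Lemma.** *There are numbers $a_\pi(X)\ge0$ such that $W=\sum_\pi a_\pi\chi_\pi$.*

This is a case of the known positivity of Temperley–Lieb immanants [9,10]; see also Ref. [11]. We include a direct proof.

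*Proof.* A Cayley transform maps the circle to the line, preserves the order, and multiplies $W$ by a factor independent of $S$, because $|S|=|S^c|$. We may thus assume $x_1<\dots<x_N$.

Let $M$ be a real $n\times N$ matrix. Write $M_S$ for its minor on columns $S$, with $M_S=0$ if $|S|\ne n$. Given $\nu\in\{0,1,2\}^N$ and signs $\epsilon$ on $\{j:\nu_j=1\}$, put

$$S^\pm=\{\nu=2\}\cup\{\epsilon=\pm1\},\qquad W_\nu(\epsilon)=M_{S^+}M_{S^-}.$$

Call $M$ *admissible* if every $W_\nu$ is a nonnegative combination of the $\chi_\pi$, for link patterns $\pi$ on $\{\nu=1\}$. The empty pattern has $\chi_\pi=1$.

A matrix with at most one nonzero maximal minor is admissible. Multiplying a column by a positive number preserves admissibility.

Now add column $k$ to column $k+1$. This changes $M_S$ only if $k+1\in S$ and $k\notin S$, in which case it adds the minor with $k+1$ replaced by $k$. Displaying only the entries $\nu_k\nu_{k+1}$, the functions that change become

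$$\begin{aligned}
W'_{01}&=W_{01}+W_{10}, & W'_{11}&=W_{11}+\mathbf 1_{\epsilon_k\ne\epsilon_{k+1}}W_{20},\\
W'_{12}&=W_{12}+W_{21}, & W'_{02}&=W_{02}+W_{20}+\sum_{\epsilon_k\ne\epsilon_{k+1}}W_{11}.
\end{aligned}$$

In the left column, one site moves between $k$ and $k+1$ and keeps its sign. In $W'_{11}$, an arc is inserted between neighbors. In $W'_{02}$, the sum joins the two arcs ending at $k$ and $k+1$, or gives a factor $2$ if they are the same arc. None of these operations creates a crossing, so admissibility is preserved.

It remains to build the Vandermonde matrix from these operations. Let $v(x)=(1,x,\dots,x^{n-1})^T$, and let column $j$ of $M^{(r)}$ be the divided difference $v[x_{\max(1,j-r)},\dots,x_j]$. The columns $j>n$ of $M^{(N-1)}$ vanish, so this matrix is admissible. The identity

$$v[x_{j-r+1},\dots,x_j]=(x_j-x_{j-r})\,v[x_{j-r},\dots,x_j]+v[x_{j-r},\dots,x_{j-1}],$$

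applied successively for $j=r+1,\dots,N$, transforms $M^{(r)}$ into $M^{(r-1)}$ by the allowed operations. Hence $M^{(0)}$ is admissible. Its maximal minors are the $\Delta(S)$, and taking $\nu\equiv1$ proves the lemma. ∎

Every arc of a link pattern on $\{1,\dots,N\}$ joins an odd site to an even one. In terms of $\tau_j=(-1)^j\epsilon_j$, the condition $\chi_\pi=1$ therefore says that $\tau$ is constant on each arc. For integer $\beta$, the weight (2) is

$$W^\beta=\sum_{\pi_1,\dots,\pi_\beta}\ \prod_{l=1}^\beta a_{\pi_l}\chi_{\pi_l}.\tag{8}$$

The summands are nonnegative, so they define a joint law of the patterns and the signs. Given the patterns, $\tau$ takes independent fair values $\xi_C=\pm1$ on the connected components $C$ of their union.

A guess $\hat\epsilon\in\{\pm1\}^N$ scores $\frac12+\frac1{2N}|\sum_j\hat\epsilon_j\epsilon_j|$, and

$$\sum_j\hat\epsilon_j\epsilon_j=\sum_Cb_C\xi_C,\qquad b_C=\sum_{j\in C}(-1)^j\hat\epsilon_j .$$

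The average of $|\sum_Cb_C\xi_C|$ over the signs $\xi_C$ is even and convex in each $b_C$, hence nondecreasing in $|b_C|$. The alternating guess attains the largest value $|b_C|=|C|$ for all components and all patterns at once. It is therefore optimal for every $X$.

For $\beta=1$ there are exactly $n$ components, each of size two. Thus $q=\frac12+\frac1{2n}\mathbb E|\xi_1+\dots+\xi_n|$, which is (5). This proves Theorem 2. ∎

### D. Equal circular blocks

For two circular blocks of size $n$, define

$$\Gamma_n=\mathbb E\sum_{i,j}|\langle\epsilon_i\epsilon_j\rangle| .$$

For $m$ blocks of size $n$, conditioning on $\mathcal F_{1a}$ gives $\mathbb ED_{ca}^2\le\Gamma_n$. By (6),

$$q\le\frac1m+(m-1)\frac{\sqrt{\Gamma_n}}{n}.\tag{9}$$

It therefore suffices to bound $\Gamma_n$. In the rest of this subsection there are two blocks, $N=2n\ge4$, and indices are taken modulo $N$.

#### 1. Arbitrary $\beta$

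Introduce the heights $\phi_j=\epsilon_1+\dots+\epsilon_j$, which form a closed walk because the blocks have equal sizes. Let $\bar\phi_j=(\phi_{j-1}+\phi_j)/2$. We first prove that, for every $X$ and every $j$,

$$\sum_i|\langle\epsilon_i\epsilon_j\rangle|\le\big\langle\#\{i:\bar\phi_i=\bar\phi_j\}\big\rangle .\tag{10}$$

Put $L_{kl}=\ln|x_k-x_l|$ for $k\ne l$, and $L_{kk}=-\Lambda$. Since $\epsilon_k^2=1$, the weight (2) is proportional to $\exp(\frac\beta4\sum_{k,l}L_{kl}\epsilon_k\epsilon_l)$ for any constant $\Lambda$. Fix $i$ and set $h_k=\phi_k-\phi_{i-1}$. Summation by parts gives

$$\sum_{k,l}L_{kl}\epsilon_k\epsilon_l=\sum_{k,l}J_{kl}h_kh_l,\qquad J_{kl}=L_{kl}+L_{k+1,l+1}-L_{k+1,l}-L_{k,l+1}.$$

If $k$ and $l$ are distinct and not adjacent, then $x_k,x_{k+1},x_l,x_{l+1}$ form a cyclic quadrilateral, and Ptolemy's theorem gives $J_{kl}>0$. If they are adjacent, $J_{kl}$ contains $+\Lambda$ and is positive for large $\Lambda$. All off-diagonal couplings can thus be taken positive.

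Now condition also on all the absolute values $|h_k|$. The zeros of $h$ cut the walk into excursions, and the only remaining freedom is one sign per excursion. All choices of these signs are allowed. Their law is a ferromagnetic Ising model in zero field, so any two of them have nonnegative correlation by Griffiths' first inequality [12].

Step $j$ belongs to an excursion with sign $s_j=\operatorname{sgn}(\bar\phi_j-\phi_{i-1})$. Moreover $\epsilon_j=s_j(|h_j|-|h_{j-1}|)$ and $\epsilon_i=s_i$. The conditional mean of $\epsilon_i\epsilon_j$ therefore has absolute value equal to the conditional mean of $s_is_j$. Averaging over $|h|$ yields

$$|\langle\epsilon_i\epsilon_j\rangle|\le\big\langle\epsilon_i\operatorname{sgn}(\bar\phi_j-\phi_{i-1})\big\rangle .\tag{11}$$

For any half-integer $y$ we have the discrete Tanaka identity

$$\epsilon_i\operatorname{sgn}(y-\phi_{i-1})=|y-\phi_{i-1}|-|y-\phi_i|+\mathbf 1_{\bar\phi_i=y}.$$

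Take $y=\bar\phi_j$ and sum (11) over $i$. The absolute values telescope around the closed walk, which proves (10).

It remains to show that two typical levels rarely have the same height. Let $\Phi(\theta)$ be the number of levels of the first block with angle in $(0,\theta]$, minus the corresponding number for the second block. Let $\kappa(\theta)$ be the total number of levels in $(\theta-2\pi/N,\theta]$. If level $i$ lies in this window, then $|\bar\phi_i-\Phi(\theta)|\le\kappa(\theta)$. Each level lies in the window for a fraction $1/N$ of the angles $\theta$, so (10) gives

$$\frac{\Gamma_n}{N^2}\le\iint\frac{d\theta\,d\theta'}{(2\pi)^2}\,\mathbb E\Big[\kappa(\theta)\kappa(\theta')\,\mathbf 1_{|\Phi(\theta)-\Phi(\theta')|\le\kappa(\theta)+\kappa(\theta')}\Big].\tag{12}$$

The moments of $\kappa$ are bounded uniformly in $N$, by Eq. (A1) of the Appendix.

We now use Killip's theorem [13]: for a circular block with any $\beta>0$, the number of levels in a fixed proper arc, centered and divided by $\sqrt{\ln n}$, converges in law to a nondegenerate Gaussian. By independence the same holds for $\Phi(\theta)-\Phi(\theta')$ when $\theta\ne\theta'$. The event in (12) therefore has probability tending to zero.

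The Cauchy–Schwarz inequality and dominated convergence give $\Gamma_n=o(n^2)$. By (9), $q\to1/m$.

#### 2. CUE case

Equation (8) shows that $|\langle\epsilon_i\epsilon_j\rangle|=\langle\tau_i\tau_j\rangle$. For $\beta=2$, the components of two patterns $\pi,\pi'$ are loops. For $i\ne j$, let $\epsilon^{ij}$ be $\epsilon$ with the signs at $i$ and $j$ reversed. Then

$$\sum_\epsilon\tau_i\tau_j\,\chi_\pi(\epsilon)\chi_{\pi'}(\epsilon)=\sum_\epsilon\chi_\pi(\epsilon)\chi_{\pi'}(\epsilon^{ij}),$$

since both sides equal $2^{\#\text{loops}}$ if $i$ and $j$ lie on the same loop, and vanish otherwise. Hence $\langle\tau_i\tau_j\rangle=\langle W(\epsilon^{ij})/W(\epsilon)\rangle$.

The ratio vanishes unless $i$ and $j$ lie in different blocks, in which case it describes exchanging the two levels. Integrating over the two blocks gives

$$\Gamma_n=2n+2\iint\frac{d\theta\,d\theta'}{(2\pi)^2}\,\rho_n(\theta-\theta')^2,$$

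where $\rho_n(\theta-\theta')$ is the Toeplitz determinant of order $n-1$ with symbol $|z-e^{i\theta}||z-e^{i\theta'}|$. This is Lenard's density matrix for impenetrable bosons. It satisfies $\rho_n\le n$ and Szegő's bound $\rho_n(\theta)^2\le en/|\sin(\theta/2)|$ [14].

Thus $\Gamma_n=O(n\ln n)$, and (9) completes the proof of Theorem 3. ∎

### E. Unequal circular blocks with $\beta>1$

We measure positions by $y=N\theta/2\pi$, so that block $a$ has density $\mu_a$. By the Appendix, its correlation functions at bounded separations satisfy

$$R_k\le C_k\prod_{i<j}|y_i-y_j|^\beta,\qquad R_2=c\,\mu_a^{2+\beta}|y_1-y_2|^\beta\big[1+o(1)+O(|y_1-y_2|^2)\big].\tag{13}$$

Here $c>0$ depends only on $\beta$, and $o(1)$ is uniform as $N\to\infty$.

#### 1. Tight clusters

For $t\in\mathbb R^m$ define

$$A(t)=\sum_l|t_l|^\beta,\qquad B(t)=\sum_{k<l}|t_k-t_l|^\beta,$$

and let $\Omega=\{t\in(-1,1)^m:B(t)>(m-1)A(t)\}$. This set is open and invariant under permutations. It is nonempty because, at $t=(s,-s,0,\dots,0)$ with $0<s<1$,

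$$B-(m-1)A=(2^\beta-2)s^\beta>0 .$$

Fix a small $\eta>0$. Select a level $y$ if exactly $m$ other levels lie within distance $\eta$ of it, at positions $y+\eta t_l$ with $t\in\Omega$. Assign the selected levels to block $m$, and all others to block 1. For $m=2$, this sends the middle level of each tight triple to the smaller block.

Let $F_a(t)$ be the density of ordered tuples of distinct levels at $y,y+\eta t_1,\dots,y+\eta t_m$, with $y$ in block $a$. It is a sum over labelings of products of the functions (13). There are $m+1$ levels and $m$ blocks, so at least one pair shares a block. Labelings with two or more such pairs contribute $O(\eta^{2\beta})$.

In each remaining labeling, one block occurs twice and every other block occurs once. Put $p_b=\bar\mu_b^{1+\beta}$ and $p=\sum_bp_b$. Apart from the common factor $c\,\eta^\beta\prod_b\bar\mu_b$, there are two leading contributions:

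1. The repeated block contains $y$. These labelings give $(m-1)!\,p_aA$.
2. The repeated block is some $b\ne a$. These give $(m-2)!\,(p-p_a)B$.

Subtracting the results for $a=m$ and $a=1$ gives, with $c'>0$,

$$F_m-F_1=c'\eta^\beta\Big\{(p_1-p_m)\big[B-(m-1)A\big]+o(1)+O(\eta)\Big\}.$$

The expected number of selected levels in block $a$ is $\frac{N\eta^m}{m!}\int_\Omega F_a\,dt$, up to tuples having a further level within $\eta$ of $y$. Among $m+2$ levels at least two pairs share a block, so (13) bounds this correction by $O(N\eta^{m+1+2\beta})$.

The expected gain per level over the blind guess is therefore

$$\frac{c'\eta^{m+\beta}}{m!}\Big\{(p_1-p_m)\int_\Omega\big[B-(m-1)A\big]\,dt+o(1)+O(\eta)\Big\}.$$

Since $p_1>p_m$, this has positive lower limit for a sufficiently small fixed $\eta$. This proves Theorem 4(a).

#### 2. Large $\beta$

The angular gaps $s_1,\dots,s_n$ of one circular block, listed from a uniformly chosen level, have a log-concave density on the simplex $\sum_i s_i=2\pi$. Each pair of levels contributes a convex term to minus the logarithm of this density. The term $-\beta\ln\sin(s_1/2)$ alone has second derivative at least $\beta/s_1^2$.

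The Brascamp–Lieb inequality [15] states that $\operatorname{Var}f\le\mathbb E[\nabla f\cdot H^{-1}\nabla f]$, where $H$ is the Hessian of minus the log-density. It gives $\operatorname{Var}s_1\le\mathbb Es_1^2/\beta$, that is,

$$\operatorname{Var}s_1\le\frac{(\mathbb Es_1)^2}{\beta-1}.$$

For $m=2$, let $d_a=1/\mu_a$ be the mean spacings in the variable $y$, and take $\eta<\min\{1,(d_2-d_1)/2\}$. Assign a level $y$ to block 1 if some level lies within $\eta$ of $y+d_1$, and to block 2 otherwise.

A level of block $a$ can be misassigned in only two ways:

1. The next gap in its own block differs from $d_a$ by more than $\eta$. By Chebyshev's inequality, this has probability at most $d_2^2/[(\beta-1)\eta^2]$.
2. We have $a=2$, and a level of block 1 falls in the window. By independence, this has probability at most $2\eta$.

Choosing $\eta=\beta^{-1/3}$ proves Theorem 4(b) for large $\beta$. Enlarging $C$ covers the remaining values. ∎

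## IV. Illustrations in quantum many-body physics

The following statements concern the random matrix descriptions of models studied in Ref. [3]. We do not prove that the models themselves obey these descriptions.

**Anyonic chain.** The two topological sectors belong to the orthogonal class and hold about $72.4\%$ and $27.6\%$ of the levels. If they are modeled by independent COE blocks, Theorem 1 says that no level can ever be placed in the smaller sector with probability above $1/2$. The best expected fraction of correct labels is the $72.4\%$ obtained without looking at the spectrum. Doing better requires further input, such as the loop representation used in Ref. [3].

**Floquet chain.** For two equal COE blocks with $N=2^{12}$, Eq. (5) gives $q\simeq0.509$. When time reversal is broken and the blocks become CUE, alternation remains optimal, and the advantage over chance is $O(\sqrt{\ln N/N})$.

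**Clock models.** For the $m$ equal GOE blocks describing a $\mathbb Z_m$ clock chain, the score exceeds $1/m$ by at most $O(N^{-1/2})$. This is exponentially small in the length of the chain.

## V. Summary, relation to previous works and perspectives

Consider circular blocks with $\beta\ge1$, whose sizes are either exactly equal or have unequal positive limiting fractions. We have shown that their levels can be sorted asymptotically better than by the blind guess if and only if $\beta>1$ and the sizes are unequal. We also found optimal rules at finite size: the blind guess for $\beta=1$ without renaming, and alternation for two equal blocks at integer $\beta$.

### A. Relation to previous results

The closest exact result we know is Gunson's identity, which evaluates $\sum_{|S|=n}\Delta(S)\Delta(S^c)$ for $N=2n$ and underlies the superposition relations between the classical ensembles [16,17]. It determines the law of the compound spectrum after the labels have been summed out. Our results concern the labels given that spectrum.

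Several of our tools are borrowed:

- The complementation in Sec. III B is the particle–hole duality of discrete orthogonal polynomial ensembles [18].
- The Lemma belongs to the theory of total positivity [9,10].
- The two-block weights (2) are squared amplitudes of the spin wave functions of Cirac and Sierra [19]. The loop identity in Sec. III D is the usual valence-bond rule [20].
- Conditioning on absolute heights to obtain an Ising model is a standard device for random surfaces; see, for example, Ref. [21].
- Estimates like those in the Appendix were used by Feng and Wei to study the smallest gaps [22].

### B. Perspectives

We have not treated unequal sizes with $\beta<1$, or sizes that differ by a nonzero $o(N)$ with $\beta>1$. Theorems 3 and 4 are proved only for circular blocks, and Gaussian blocks with different variances fall outside our setting.

The gain in Theorem 4(a) comes from rare clusters, and we make no claim that it is close to optimal. Determining the limiting score for two unequal CUE or CSE blocks would show how useful level positions can be in practice.

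## Appendix: Correlation functions at short distance

For a circular block of size $n$, the $k$-point function with respect to $\prod_l d\theta_l/2\pi$ is

$$R_k=\frac{n!}{(n-k)!}\frac{Z_{n-k}}{Z_n}\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta\ \mathbb E\prod_{l=1}^kf(\theta_l).$$

Here $Z_n=\Gamma(1+\beta n/2)/\Gamma(1+\beta/2)^n$ and $f(\theta)=|P(e^{i\theta})|^\beta$, where $P$ is the characteristic polynomial of a circular block of size $n-k$.

Selberg's integral gives, for fixed $k$ and $s>0$ [23],

$$\mathbb E|P(1)|^s=\prod_{j=0}^{n-k-1}\frac{\Gamma(1+j\beta/2)\,\Gamma(1+s+j\beta/2)}{\Gamma(1+s/2+j\beta/2)^2}\sim c_{s,\beta}\,n^{s^2/(2\beta)},$$

with $c_{s,\beta}>0$. Also, $Z_{n-k}/Z_n$ is asymptotic to a positive constant times $n^{-k\beta/2}$. Hölder's inequality and rotation invariance give $\mathbb E\prod_lf(\theta_l)\le\mathbb E|P(1)|^{k\beta}$. Hence, for every $\beta>0$,

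$$R_k\le C_k\,n^k\prod_{i<j}\big(n|\theta_i-\theta_j|\big)^\beta .\tag{A1}$$

Now let $k=2$ and $\beta>1$. We have $|f'|\le\beta|P|^{\beta-1}|P'|$. Hölder's inequality and the Bernstein–Zygmund inequality $\|P'\|_{2\beta}\le n\|P\|_{2\beta}$ on the circle imply $\int f'^2\le\beta^2n^2\int f^2$. By rotation invariance,

$$0\le\mathbb Ef(0)^2-\mathbb Ef(\theta_1)f(\theta_2)=\tfrac12\mathbb E\big[f(\theta_1)-f(\theta_2)\big]^2\le\tfrac12\beta^2n^2|\theta_1-\theta_2|^2\,\mathbb Ef(0)^2 .$$

Consequently, uniformly for bounded $n|\theta_1-\theta_2|$,

$$R_2=c_\beta\,n^2\big(n|\theta_1-\theta_2|\big)^\beta\Big[1+o(1)+O\big(n^2|\theta_1-\theta_2|^2\big)\Big],\tag{A2}$$

with $c_\beta>0$. Rescaling (A1) and (A2) gives (13).
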